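# Joint Probing and Play with a Hidden Context: A Random Thinning Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a decision maker that adaptively observes $K$ out of $N$ arms in each round. The rewards stay fixed during a round and are independent given a hidden context, which takes $M$ values. Without separation assumptions, known techniques need $N^{O(\min\{M,K\})}$ rounds to learn a near-optimal policy. We show that, for a fixed reward alphabet, $N^{O(\log(MK/\epsilon))}$ rounds suffice to learn the outcome distribution of every adaptive policy to accuracy $\epsilon$. We also prove a lower bound of $(N/K)^{\Omega(\min\{K,\log M\})}$. The sample complexity is therefore $N^{\Theta(\log M)}$ when $K$ and $1/\epsilon$ are at most polynomial in $M$ and $4\log_2M\le K\le N^{0.9}$.

## I. Introduction

Many systems must act after measuring only a small part of their environment. A wireless client can test a few links before it transmits, and a physician can order a few tests before choosing a treatment. The best order of measurements depends on their joint distribution. This distribution usually has to be learned under the same measurement budget.

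Xu, Zhang, Pathak and Zheng [1] formalized this task as a contextual bandit with probing. They treat each round as a small decision process in which a probed reward keeps its value until the round ends. Their arms are independent given an observed context. For Bernoulli rewards, a telescoping identity for products then reduces the error of a policy to the errors of individual arms.

Often, however, the variable that explains the rewards is not observed. The reward vector is then a mixture of $M$ product distributions, of which the learner sees $K$ coordinates per sample. The components need not be identifiable, and a good policy may rely on a correlation that no small set of arms reveals. To our knowledge, all available guarantees without separation assumptions are exponential in $\min\{M,K\}$ [2], [3]. It has remained open whether this dependence is necessary at constant or inverse-polynomial accuracy.

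In this paper, we show that it is not. Quasi-polynomially many rounds suffice to learn all adaptive policies at once, with no assumption on the mixing weights or the components. A planted parity shows that quasi-polynomially many are also necessary. Once $K$ exceeds a logarithmic threshold, the upper bound holds even if the learner may observe only a constant fraction of $K$ arms per round.

To obtain the result, we first prove that a policy which distinguishes two mixtures can be *thinned*: most of its probes can be skipped at random, at a polynomial loss. Thinned policies lie near a space of small dimension, and two of them fit in one round. We then extend the telescoping identity of [1] from products to adaptive trees. This extension lets us certify policies that have never been executed.

The model also covers adaptive questionnaires and diagnostic testing with latent classes. Another example is cold-start recommendation, where a user of unknown type rates a few items and rates each item only once.

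## II. Related Work

The closest work is that of Kwon et al. on latent contexts. For reward-mixing MDPs, moments of order $\min\{2M-1,K\}$ are matched in [2], where $K$ is the horizon. In our setting, this approach costs $N^{O(\min\{M,K\})}$ rounds. A lower bound with exponent $\Omega(\sqrt M)$ is also given in [2]. The underlying moment-matching construction [5] has a gap that is exponentially small in $\sqrt M$. For episodic latent bandits, a bound of $\mathrm{poly}(N)+\mathrm{poly}(M,K)^{\min\{M,K\}}$ is obtained in [3]. That model supplies a fresh reward whenever an arm is pulled again, which probing does not. General latent MDPs are learned in [4], with an exponent linear in $M$. Best-of-$K$ bandits with arbitrary correlations are studied in [6], whose planted parity idea we adapt. Recommendation without repeats is analyzed in [7] under separation conditions. However, none of these results gives a subexponential bound for our problem.

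Mixtures of product distributions have also been studied with fully observed samples [5], [8]. Erased samples appear in population recovery [9], [10], where the components are point masses. We take the idea of analytic continuation in the erasure rate from that literature. We also borrow three other ideas: transferring an approximation through its squared error, as in Razborov's proof of Bazzi's theorem [11]; growing a basis from counterexamples [12]; and bounding a log-determinant by a low-dimensional part plus a tail [13].

## III. System Model and Problem Formulation

In this section, we define probing with a hidden context (PHC) and derive the structural properties used by our algorithm.

### A. Probing with a Hidden Context (PHC)

There are $N\ge2$ arms, with rewards in a known finite set $\mathcal Z\subset[0,1]$ of size $Z\ge2$. A *model* $P$ consists of mixing weights $w_1,\dots,w_M\ge0$ and product distributions $\Phi_m=\prod_a\Phi_{m,a}$ on $\mathcal Z^N$. In each round, nature independently draws $m\sim w$ and $x\sim\Phi_m$. The context $m$ is never revealed. Observing arm $a$ reveals $x_a$, and observing it again in that round reveals nothing new.

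A *policy* is a decision tree that observes $K\le N$ distinct arms. A leaf $\ell=(a_1,y_1,\dots,a_K,y_K)$ records the arms and their rewards. For any family of functions $\nu=(\nu_a)_a$ on $\mathcal Z$, write $\nu(\ell)=\prod_i\nu_{a_i}(y_i)$. Induction on the depth gives
$$\sum_\ell\nu(\ell)\le1\quad\text{if }\nu_a\ge0\text{ and }\sum_y\nu_a(y)\le1\text{ for all }a.\tag{1}$$

The probability of leaf $\ell$ is $P(\ell)=\sum_mw_m\Phi_m(\ell)$. Define
$$d_K(P,P')\triangleq\max_{\text{policies}}\ \frac12\sum_\ell|P(\ell)-P'(\ell)|.$$
Given $M$ and $\epsilon,\delta\in(0,1)$, the learner must output a model $\hat P$ such that $d_K(P,\hat P)\le\epsilon$ with probability at least $1-\delta$.

For any payoff in $[0,1]$ determined by the leaf, an optimal policy for $\hat P$ is then $2\epsilon$-optimal for $P$. In *joint probing and play*, the policy probes $K-1$ arms and then plays any arm, whose reward it observes and receives.

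We allow the learner a possibly smaller budget of $B$ observations per round. We assume $\alpha K\le B\le K$ for a fixed constant $\alpha\in(0,1]$. The basic problem has $B=K$ and $\alpha=1$.

### B. Thinned Probing

Let $s=\alpha/64$ and $\rho=s^2/64$. Let $\Omega\subset\mathbb C$ be the set of points at distance at most $\rho$ from the interval $[2s,1]$. We begin with an inequality for a single arm.

**Lemma 1.** *For any distributions $p,q$ on $\mathcal Z$, there is a positive function $\omega$ on $\mathcal Z$ such that*
$$\sum_y\frac{p(y)}{\omega(y)}\le1,\qquad\sum_y\big|(1-\zeta)p(y)+\zeta q(y)\big|\,\omega(y)\le1\quad\text{for all }\zeta\in\Omega.$$

*Proof.* Let $b=(1-s)p+sq$ and $u=(q-p)/b$, with $u=0$ where $b=0$. Then $-2\le u\le1/s$, $\sum bu=0$, and
$$(1-\zeta)p+\zeta q=b\,\big(1+(\zeta-s)u\big).$$
Let $\Delta=\sum bu^2$ and $\omega=1-su/4\in[3/4,5/4]$.

We have $1/\omega\le1+su/4+s^2u^2/8$. Moreover, $\sum pu=-s\Delta$ and $p\le2b$. Hence
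$$\sum p/\omega\le1-s^2\Delta/4+s^2\Delta/4=1.$$

For the second inequality, write $\zeta=t+v$ with $t\in[2s,1]$ and $|v|\le\rho$. Let $c=1+(t-s)u$, which is nonnegative because $bc=(1-t)p+tq$. We claim that
$$|c+vu|\le c+u\operatorname{Re}v+4\rho u^2.$$
If $u\ge-1/2$, then $c\ge1/2$, and concavity of the square root gives
$$|c+vu|\le c+u\operatorname{Re}v+|v|^2u^2/(2c).$$
If $u<-1/2$, then $|c+vu|\le c+u\operatorname{Re}v+2\rho|u|$ and $|u|\le2u^2$. The claim follows in both cases. Therefore,
$$\begin{aligned}
\sum b\,|c+vu|\,\omega&\le\sum b\big(1+(\operatorname{Re}\zeta-s)u\big)(1-su/4)+5\rho\Delta\\
&\overset{(a)}=1-\tfrac s4(\operatorname{Re}\zeta-s)\Delta+5\rho\Delta\overset{(b)}\le1,
\end{aligned}$$
where (a) uses $\sum bu=0$, and (b) uses $\operatorname{Re}\zeta-s\ge s/2$ and $\rho=s^2/64$. ∎

The next claim is the two-constants theorem [14, Sec. 4.3], applied to the interior of $\Omega$ with the slit $[2s,4s]$ removed. The exponent $\theta$ is the harmonic measure of the slit as seen from the point $1$.

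**Claim 1.** *There is $\theta\in(0,1)$, depending only on $\alpha$, such that every polynomial $F$ with $|F|\le1$ on $\Omega$ satisfies*
$$|F(1)|\le\max_{z\in[2s,4s]}|F(z)|^\theta.$$

We fix the parameters
$$\tau=\frac{\epsilon}{4M},\qquad\gamma=\tau^{2/\theta},\qquad B_0=11\ln\frac4\gamma,\qquad h=\lfloor B/2\rfloor-1.$$
Note that $B_0=O_\alpha(\log(4M/\epsilon))$. We assume $B\ge B_0$ until Theorem 1, whose proof treats small budgets separately. In particular, $h\ge B/4$.

A *thinned tree* is a decision tree over the answers $\mathcal Z\cup\{\bot\}$, together with a rate $z\in(0,\alpha/16]$. It has depth at most $K$ and leaf labels in $[-1,1]$. No path repeats an arm or contains more than $h$ answers different from $\bot$.

On input $x$, each query to an arm $a$ is independently answered by $x_a$ with probability $z$, and by $\bot$ otherwise. The *response* $G(x)$ is the expected label. A skipped query costs nothing, so one execution uses at most $h$ observations. A *test* is a finite convex combination of responses, and it can be executed within the same budget.

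**Lemma 2.** *If two models satisfy $d_K(P,P')>\epsilon$, then some thinned tree has a response $G$ with $|\mathbb E_PG-\mathbb E_{P'}G|\ge\gamma$.*

*Proof.* List the components of both models as $\Phi_1,\dots,\Phi_{2M}$. Write $f=P-P'=\sum_kc_k\Phi_k$, where $\sum_k|c_k|=2$. Fix a policy with $\sum_\ell|f(\ell)|>2\epsilon$.

For each pair $(j,k)$ and each arm $a$, apply Lemma 1 with $p=\Phi_{j,a}$ and $q=\Phi_{k,a}$. Denote the resulting family of functions by $\omega_{jk}$. Call a leaf *$j$-typical* if $\omega_{jk}(\ell)\ge\tau$ for every $k$.

By (1), $\sum_\ell\Phi_j(\ell)/\omega_{jk}(\ell)\le1$. Markov's inequality and a union bound show that the leaves that are not $j$-typical have $\Phi_j$-mass at most $2M\tau$. The leaves that are typical for no index thus contribute at most $4M\tau=\epsilon$ to $\sum_\ell|f(\ell)|$. Hence, for some $j$, the $j$-typical leaves contribute at least $\epsilon/(2M)=2\tau$.

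Let $\sigma(\ell)=\operatorname{sign}f(\ell)$ on the $j$-typical leaves, and $\sigma(\ell)=0$ elsewhere. Define the polynomial
$$F(\zeta)=\sum_kc_k\sum_\ell\sigma(\ell)\prod_{i=1}^K\Big((1-\zeta)\Phi_{j,a_i}(y_i)+\zeta\,\Phi_{k,a_i}(y_i)\Big).$$
Then $F(1)\ge2\tau$. For every $k$ we have $|\sigma(\ell)|\le\omega_{jk}(\ell)/\tau$. Lemma 1 and (1) therefore give $|F|\le2/\tau$ on $\Omega$. Applying Claim 1 to $\tau F/2$, we find $z\in[2s,4s]$ with
$$|F(z)|\ge(2/\tau)\,\tau^{2/\theta}\ge2\gamma.$$

We now interpret $F(z)$. Draw an independent vector $x^\circ\sim\Phi_j$ and run the policy. Answer each query $a$ by $x_a$ with probability $z$, and by $x^\circ_a$ otherwise. Output $\sigma(\ell)$. Then $F(z)$ is the difference between the expected outputs under $x\sim P$ and $x\sim P'$. By averaging, some fixed $x^\circ$ gives a difference of magnitude at least $2\gamma$. Treating the answer $\bot$ at arm $a$ as $x_a^\circ$ yields a tree over $\mathcal Z\cup\{\bot\}$.

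It remains to enforce the budget. The number of answers different from $\bot$ is $\mathrm{Bin}(K,z)$, and $Kz\le B/16$. Thus
$$\Pr\big(\mathrm{Bin}(K,z)\ge h\big)\le(eKz/h)^h\le(e/4)^{B/4}\le e^{-B/11}\le\gamma/4.\tag{2}$$
Stop the tree with label $0$ at the $h$-th such answer. This changes each of the two expectations by at most $\gamma/4$, which proves the lemma. ∎

Lemma 2 already gives a polynomial bound when a constant fraction of all arms can be observed.

**Corollary 1.** *Let $K=N$ and $B\ge\max\{\alpha N,B_0\}$. Then PHC can be learned from $\mathrm{poly}_\alpha(M,N,Z,1/\epsilon)\log(2/\delta)$ rounds, each observing a uniformly random set of $B$ arms.*

*Proof.* Such a round can simulate a thinned tree: let the answered arms be a uniform subset of the observed arms, of size $\mathrm{Bin}(N,z)$. If this size exceeds $B$, output $0$. By (2), this happens with probability at most $\gamma/4$. By Lemma 2, two models with $d_N>\epsilon$ therefore induce one-round distributions at total variation distance at least $\gamma/4$.

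Rounding the model parameters gives a $\gamma/20$-cover of these distributions of size $L$, where $\log L=O(MNZ\log(MNZ/\gamma))$. From $O(\gamma^{-2}\log(2L/\delta))$ samples, the minimum-distance estimate [16] selects a member within $\gamma/5$ of the truth with probability at least $1-\delta$. The corresponding model has $d_N\le\epsilon$. ∎

### C. Telescoping along a Tree

The proof of Lemma 5 in [1] expands a difference of two products by changing one factor at a time. The same expansion applies to an adaptive tree.

**Lemma 3.** *Let $G$ be the response of a thinned tree, and let $Q$ be a product distribution. There are weights $\lambda_a\ge0$ with $\sum_a\lambda_a\le K$, and tests $Y_{a,y}$ that do not depend on $x_a$, such that for every $x$,*
$$G(x)-\mathbb E_QG=\sum_a\lambda_a\sum_y\big(\mathbf 1[x_a=y]-Q_a(y)\big)Y_{a,y}(x).\tag{3}$$

*Proof.* Let $G_v$ be the response of the subtree at node $v$, and let $Q(v)$ be the probability of reaching $v$ when $x\sim Q$. Suppose that $v$ queries arm $a$, and denote its children by $vy$ and $v\bot$. Then
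$$G_v=(1-z)G_{v\bot}+z\sum_y\mathbf 1[x_a=y]\,G_{vy}.$$
Also, $Q(v\bot)=(1-z)Q(v)$ and $Q(vy)=zQ_a(y)Q(v)$. Hence
$$Q(v)G_v-\sum_{v'\text{ child of }v}Q(v')G_{v'}=zQ(v)\sum_y\big(\mathbf 1[x_a=y]-Q_a(y)\big)G_{vy}.$$
Summed over all internal nodes, the left side telescopes to $G-\mathbb E_QG$.

Let $\lambda_a=z\sum_vQ(v)$ and $Y_{a,y}=(z/\lambda_a)\sum_vQ(v)G_{vy}$, where both sums run over the nodes that query $a$. Set $Y_{a,y}=0$ if $\lambda_a=0$. This gives (3). The depth bound gives $\sum_a\lambda_a\le K$. Finally, $Y_{a,y}$ does not depend on $x_a$ because no path repeats an arm. ∎

## IV. The PHC Algorithm

Lemma 2 shows that it is enough to predict the means of all tests. There are far too many tests to execute. In this section, we show that a small, adaptively chosen collection determines the rest.

### A. Algorithm Description

Let
$$\eta=\frac{\gamma}{23KZ\sqrt M},\qquad J=\lceil2\log_2(1/\eta)\rceil,\qquad d=M(NZ)^J.$$
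The algorithm runs for at most $T_0=1+\lceil(N+1)\,d\,(1+4\ln(1/\eta))\rceil$ phases.

It keeps a set $\mathcal D$ of active tests, which initially contains only the constant $1$. A *feature* is a function $D$ or $\mathbf 1[x_a=y]\,D$, where $D\in\mathcal D$. The product of two features has an unbiased estimate in $[-1,1]$, obtained by executing both in the same round with independent coins. This takes at most $2h+2\le B$ observations.

Phase $t$ applies three rules.

- **Probing rule:** Let $\xi=\eta^2/(20|\mathcal D|)$, and let $n_t$ be the number of features. Estimate the mean of each product of two features from $\lceil2\xi^{-2}\ln(4t^2n_t^2/\delta)\rceil$ fresh rounds. Call a model *consistent* if all of its corresponding means are within $\xi$ of the estimates.
- **Stopping rule:** If no two consistent models have $d_K>\epsilon$, return any consistent model, or an arbitrary model if there is none.
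- **Activation rule:** Otherwise, choose two such models and take $G$ from Lemma 2. Activate $G$. For each of the $2M$ components $Q$ of the two models, also activate all the tests $Y_{a,y}$ from Lemma 3.

**Algorithm 1: Thinned probing with a hidden context**

1. Set $\mathcal D\leftarrow\{1\}$.
2. For $t=1,\dots,T_0$, apply the probing, stopping and activation rules in this order.
3. If no model has been returned, return an arbitrary one.

*Remark 1.* Thinning is needed for more than fitting two tests into a round. Without it, the parities of $h$ uniform bits would give $\binom Nh$ orthonormal tests, and no small collection could approximate them all.

### B. Theoretical Analysis

Let $P$ be the true model. We view tests as elements of the Hilbert space of functions of $(m,x)$, with norm $\|g\|^2=\mathbb E_Pg^2$. We use the following standard fact, the Efron–Stein decomposition [15, Sec. 8.3].

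**Claim 2.** *Under a product distribution, every function has an orthogonal decomposition $g=\sum_Ug_U$ over sets of arms $U$. The map $g\mapsto g_U$ is linear, and $g_U$ depends only on $x_U$. If $g$ depends only on $x_R$, then $g_U=0$ unless $U\subseteq R$.*

A run is *clean* if every estimate in every phase is within $\xi$ of its true value. By Hoeffding's inequality, phase $t$ fails with conditional probability at most $\delta/(2t^2)$. A run is therefore clean with probability at least $1-\delta$. In a clean run, $P$ is always consistent.

**Lemma 4.** *There is a subspace $\mathcal V$ of dimension at most $d$ such that every test is within distance $\eta$ of $\mathcal V$.*

*Proof.* Let $\mathcal V$ be spanned by the products of one indicator of a context and $J$ indicators of the form $\mathbf 1[x_a=y]$, with repeats allowed. Its dimension is at most $d$. It contains every product of a context indicator and a function of at most $J$ arms.

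By convexity, it suffices to consider the response $G$ of one thinned tree. Let $R$ contain each arm independently with probability $z$. Let $g^R(x)$ be the label reached when exactly the queries in $R$ are answered. Since no arm repeats, $G=\mathbb E_R\,g^R$.

Fix a context $m$. By Claim 2 and the Cauchy–Schwarz inequality,
$$\|G_U\|_{\Phi_m}^2=\big\|\mathbb E_R\big[\mathbf 1[U\subseteq R]\,g^R_U\big]\big\|_{\Phi_m}^2\le z^{|U|}\,\mathbb E_R\|g^R_U\|_{\Phi_m}^2.$$
Since $|g^R|\le1$, the sum over $|U|>J$ is at most $z^J\le\eta^2$. Keeping the terms with $|U|\le J$ in each context gives the required element of $\mathcal V$. ∎

For a test $G$ and a finite set of tests $\mathcal C$, define
$$\operatorname{res}(G\mid\mathcal C)\triangleq\min_{\beta\in\mathbb R^{\mathcal C}}\Big\{\Big\|G-\sum_{D\in\mathcal C}\beta_DD\Big\|^2+\eta^2\|\beta\|_2^2\Big\}.$$
We call $G$ *new for* $\mathcal C$ if $\operatorname{res}(G\mid\mathcal C)>7\eta^2$. In that case, $G$ is also new for every subset of $\mathcal C$.

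**Lemma 5.** *If each of the tests $G_1,\dots,G_n$ is new for the set of its predecessors, then $n\le d\,(1+4\ln(1/\eta))$.*

*Proof.* Let $\Gamma$ be their Gram matrix. Successive Schur complements give
$$\det(I+\Gamma/\eta^2)=\prod_{i=1}^n\Big(1+\eta^{-2}\operatorname{res}\big(G_i\mid\{G_1,\dots,G_{i-1}\}\big)\Big)\ge8^n.$$
Write $\Gamma=\Gamma_1+\Gamma_2$ by projecting onto $\mathcal V$ and its orthogonal complement. The matrix $\Gamma_1$ has rank at most $d$ and trace at most $n$. By Lemma 4, $\Gamma_2$ has trace at most $n\eta^2$. Both are positive semidefinite, so
$$\det(I+\Gamma/\eta^2)\le\det(I+\Gamma_1/\eta^2)\,e^{\operatorname{tr}\Gamma_2/\eta^2}\le\Big(1+\frac n{d\eta^2}\Big)^de^n.$$
Since $8>e^2$, the ratio $r=n/d$ satisfies
$$r\le\ln(1+r/\eta^2)\le(1+r)/2+2\ln(1/\eta).$$
Rearranging proves the lemma. ∎

Let $\mathcal D_a\subseteq\mathcal D$ consist of the active tests that do not depend on $x_a$. In the next lemma, these sets are taken just before the activation.

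**Lemma 6.** *Consider an activation in a clean run. Either $G$ is new for $\mathcal D$, or one of the activated tests $Y_{a,y}$ is new for $\mathcal D_a$.*

*Proof.* Suppose not, and let $n=|\mathcal D|$. Then $G$ has an approximation $\hat G$ in the span of $\mathcal D$, and each $Y_{a,y}$ has an approximation $\hat Y_{a,y}$ in the span of $\mathcal D_a$. Each approximation has error at most $3\eta$. Its coefficients have $\ell_2$-norm at most $3$, and hence $\ell_1$-norm at most $3\sqrt n$.

Let $P'$ be either of the two chosen models, and let $Q$ be a component of $P'$ with weight $w'$. Using the expansion (3) for $Q$, define
$$\Psi=\hat G-\mathbb E_QG-\sum_a\lambda_a\sum_y\big(\mathbf 1[x_a=y]-Q_a(y)\big)\hat Y_{a,y}.$$
This function has three properties.

1. We have $\mathbb E_Q\Psi=\mathbb E_Q(\hat G-G)$, because $Q$ is a product distribution and $\hat Y_{a,y}$ does not depend on $x_a$.
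2. By (3) and the triangle inequality, $\|\Psi\|\le3\eta(1+KZ)\le6KZ\eta$.
3. It is a linear combination of features whose coefficients have $\ell_1$-norm at most $3\sqrt n+1+3K(Z+1)\sqrt n\le10KZ\sqrt n$.

The run is clean and $P'$ is consistent. The means of any product of two features under $P$ and $P'$ thus differ by at most $2\xi$. It follows that
$$\begin{aligned}
w'\big(\mathbb E_Q(\hat G-G)\big)^2&\overset{(a)}\le\mathbb E_{P'}\Psi^2\\
&\overset{(b)}\le\mathbb E_P\Psi^2+2\xi\cdot100K^2Z^2n\\
&\overset{(c)}\le46\,(KZ\eta)^2.
\end{aligned}$$
Here (a) uses property 1, Jensen's inequality and the nonnegativity of the other mixing weights. Step (b) uses property 3, and (c) uses property 2 and the choice of $\xi$.

The same $\hat G$ serves every component of $P'$, and $\sum_m\sqrt{w'_m}\le\sqrt M$. Summing over the components gives
$$|\mathbb E_{P'}(\hat G-G)|\le7KZ\sqrt M\,\eta.$$
Since the constant $1$ is a feature, we also have $|\mathbb E_{P'}\hat G-\mathbb E_P\hat G|\le6\xi\sqrt n\le\eta$. Finally, $|\mathbb E_P(\hat G-G)|\le3\eta$. Together,
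$$|\mathbb E_{P'}G-\mathbb E_PG|\le11KZ\sqrt M\,\eta<\gamma/2.$$
This holds for both chosen models, so their means of $G$ differ by less than $\gamma$. This contradicts the choice of $G$. ∎

We can now state the main result.

**Theorem 1.** *For every $\alpha\in(0,1]$ there is a constant $C_\alpha$ with the following property. Suppose that $B=K$, or more generally that $B\ge\max\{\alpha K,\min\{K,B_0\}\}$. Then*
$$(NZ)^{C_\alpha\log(4MKZ/\epsilon)}\,\log(2/\delta)$$
*rounds, each with at most $B$ observations, suffice to output a model $\hat P$ with $d_K(P,\hat P)\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* First suppose that $B\ge B_0$, and consider a clean run of Algorithm 1. For each activation, select one new test given by Lemma 6. Assign it to class $0$ if it is $G$, and to class $a$ if it is some $Y_{a,y}$.

Earlier tests of class $0$ belong to $\mathcal D$, and earlier tests of class $a$ belong to $\mathcal D_a$. Within each of the $N+1$ classes, every test is therefore new for its predecessors. By Lemma 5, there are fewer than $T_0$ activations, so the stopping rule returns a model. Both this model and $P$ are consistent, which gives $d_K(P,\hat P)\le\epsilon$.

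Each activation adds at most $1+2MNZ$ tests. The number of rounds is thus polynomial in $T_0,M,N,Z$ and $1/\eta$, times $\log(2/\delta)$. Since $M\le\eta^{-2}\le2^J$, this is $(NZ)^{O(J)}\log(2/\delta)$. The bound follows from $J=O_\alpha(\log(4MKZ/\epsilon))$.

If $B<B_0$, the hypothesis forces $B=K<B_0$. There are at most $(NZ)^K$ assignments of rewards to $K$ arms. Estimate the probability of each to within $\epsilon Z^{-K}$, and return any model that matches the estimates to this accuracy. A policy has $Z^K$ leaves, so $d_K(P,\hat P)\le\epsilon$. By Hoeffding's inequality, this takes $(NZ)^{O(K)}\epsilon^{-2}\log(2/\delta)$ rounds, which is within the stated bound. ∎

## V. Evaluation

In this section, we evaluate Theorem 1 analytically against a lower bound. The lower bound applies even to the easier task of finding one good policy for joint probing and play.

### A. Evaluation Settings

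Let $M\ge2$, $K\ge4$, $N\ge4K$ and $\mathcal Z=\{0,0.01,1\}$. Set
$$k=\min\{\lfloor\log_2M\rfloor,\lfloor K/4\rfloor\}.$$
There are two groups of $K$ *payoff arms*, numbered $0$ and $1$. The other $n=N-2K\ge N/2$ arms are *side arms*. Each side arm shows an independent uniform bit, scaled by $0.01$. One payoff group is live, and its arms are independent Bernoulli variables with mean $1/(2K)$. The arms of the other group give $0$.

For a set $S$ of $k$ side arms, let $P_S$ be the distribution in which the live group is the parity of the bits in $S$. Given these $k$ bits, all arms are independent. Thus $P_S$ is a model with $2^k\le M$ contexts. In the reference distribution $P_0$, the live group is uniform and independent of the side arms.

### B. Results

**Theorem 2.** *Suppose that a learner uses at most $T$ rounds with $K$ observations each. Suppose also that, for every $P_S$, it returns a $0.02$-optimal probing and play policy with probability at least $1/2$. Then*
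$$T\ge\frac12\Big(\frac N{2K}\Big)^k-34.$$

*Proof.* If a leaf omits an arm of $S$, the parity of $S$ is uniform and independent of the observed side arms. Such a leaf therefore has the same probability under $P_S$ and $P_0$.

For a policy $\pi$, let $q_\pi(S)$ be its probability under $P_0$ of observing all of $S$. For a uniformly random $S$,
$$\mathbb E_S\,q_\pi(S)\le\binom Kk\Big/\binom nk\le(2K/N)^k.\tag{4}$$

Under $P_S$, one can probe $S$ and then try $K-k$ arms of the live group, playing the last one without probing if needed. The optimal value is thus at least
$$1-\big(1-1/(2K)\big)^{3K/4}\ge1-e^{-3/8}>0.31.$$

Under $P_0$, condition on the side arms and on the coins of $\pi$. Until it sees a reward of $1$, the policy follows a fixed list of at most $K$ payoff arms. Each gives $1$ with marginal probability $1/(4K)$, so $\pi$ sees a $1$ with probability at most $1/4$.

The value of $\pi$ under $P_S$ is therefore at most $0.01+0.25+q_\pi(S)$. A $0.02$-optimal policy must have $q_\pi(S)\ge0.03$.

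Now run the learner under $P_0$, and draw $S$ independently. By (4), some learning round observes all of $S$ with probability at most $T(2K/N)^k$. By (4) and Markov's inequality, the output has $q_\pi(S)\ge0.03$ with probability at most $34(2K/N)^k$.

Any transcript in which no round observes all of $S$ has the same probability under $P_0$ and $P_S$. The average success probability is thus at most $(T+34)(2K/N)^k$, which proves the theorem. ∎

Fix this reward set and $\delta=1/4$, and let $\epsilon\le0.01$ and $N$ be large. Suppose that $K$ and $1/\epsilon$ are at most polynomial in $M$, and that $4\log_2M\le K\le N^{0.9}$. The bounds then compare as follows.

| Method | Number of rounds |
|---|---|
| Estimating all $K$-arm marginals | $N^{O(K)}$ |
| Moment matching as in [2] | $N^{O(\min\{M,K\})}$ |
| Theorem 1 | $N^{O(\log M)}$ |
| Any learner (Theorem 2) | $N^{\Omega(\log M)}$ |

Outside this range, moment matching can give the better bound, for example when $M$ is constant or $\epsilon$ is exponentially small.

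## VI. Conclusion

We studied how to learn adaptive probing policies when the arms are independent only given a hidden context. We showed that quasi-polynomially many rounds are sufficient without any separation assumption, and that they are necessary in the worst case. In the range of Section V, the exponent is $\Theta(\log M)$. The proof combines random thinning with a tree version of the telescoping identity of [1].

Our guarantee concerns samples only: the algorithm searches over models and policies, and its constants are large. It remains open whether the term $\log K$ can be removed from the exponent when $K$ is superpolynomial in $M/\epsilon$.
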